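\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{enumerate}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cP}{\mathcal P}
\newcommand{\ve}{\varepsilon}
\newcommand{\oi}[2]{\mathopen{]}#1,#2\mathclose{[}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{\small\bf RIGIDITY OF METRIC PROJECTIONS ONTO CONES: STABLE COMPLEMENTARITY PROBLEMS CHARACTERIZE SYMMETRIC AND LATTICIAL CONES}
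\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\begin{abstract}
We determine the proper cones in $\R^n$ over which Newton-type reformulations of a complementarity problem inherit its Lipschitzian stability. The main theorem classifies all uniform approximations of the metric projection that keep every stable linear complementarity problem uniquely solvable. No continuity is assumed. On an indecomposable cone other than a half-line there are, up to translation, only two possibilities: the approximation is the projection itself, or the cone is symmetric and the approximation is the one given by the central path equation $y=\mu x^{-1}$. Consequently, a smoothing or a barrier whose Newton matrices are nonsingular for all stable problems exists exactly on symmetric cones.

We also prove that some Lipschitz complementarity function has a nonsingular Clarke Jacobian for all stable problems if and only if the cone is latticial. The projection residual has this property only on orthants. In particular, over second-order and semidefinite cones there is no complementarity function for which Clarke's condition characterizes strong regularity. Both classifications rest on a construction of stable nonmonotone problems over an arbitrary proper cone.
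\end{abstract}}

\section{Introduction}

A complementarity problem over a closed convex cone $K$ can be written as an equation involving the metric projection $P_K$. This equation is used in two ways. Its generalized derivatives decide whether solutions are stable under perturbations, and its linearizations, or those of a smooth approximation, define Newton-type methods. One would like these methods to be well defined whenever the problem is stable.

The first use is well understood. Coderivatives of $P_K$ give criteria for the Aubin property of the solution mapping. They were computed by Outrata and Sun \cite{OS08} for the second-order cone, and by Hien \cite{H26} for isotone projection cones, whose generators need not be orthogonal. The Aubin property is equivalent to Robinson's strong regularity \cite{R80} for polyhedral sets \cite{DR96} and, by a recent theorem of Ma and Sun \cite{MS25}, for all $C^2$-cone reducible sets.

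For the nonnegative orthant the two uses match perfectly. The stable linear problems are those given by P-matrices \cite{CPS92}. For such matrices the central path equation and the usual smoothed equations are uniquely solvable and have nonsingular Jacobians \cite{CM96,FP03,KMNY91}. Moreover, strong regularity is equivalent to Clarke's nonsingularity condition for both the minimum function and the Fischer--Burmeister function \cite{IK14}.

Much work has gone into extending this picture to other cones. Inverse function theorems for semidefinite and second-order cone problems were obtained in \cite{PSS03}. At local minimizers of nonlinear semidefinite programs, strong regularity of the KKT system is equivalent to Clarke's condition for the projection residual \cite{S06} and for the Fischer--Burmeister function \cite{BPC11}. Analogues of P-matrices over symmetric cones were developed in \cite{GS06,GST04}, and barrier-based smoothing over general cones in \cite{CL13}. These results assume extra structure in the cone or in the problem. To our knowledge, it has not been determined for which cones stability alone is enough, nor whether a better choice of smoothing, barrier or complementarity function could make it so.

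This paper answers both questions. Call a matrix \emph{stable} for $K$ if the associated linear complementarity problem has a single-valued Lipschitz solution mapping. For a proper cone $K\subset\R^n$ we prove the following.
\begin{enumerate}[(A)]
\item The regularized matrices $M+tI$, $t>0$, are nonsingular for all stable $M$ if and only if $K$ is \emph{self-dual} (Corollary~\ref{selfdual}).
\item Some smoothing of $P_K$ has nonsingular Newton matrices for all stable $M$ if and only if $K$ is \emph{symmetric} (Theorem~\ref{smooth}). The only logarithmically homogeneous barriers with this property are the log-determinant barriers (Corollary~\ref{barrier}).
\item Some Lipschitz complementarity function satisfies Clarke's condition for all stable $M$ if and only if $K$ is \emph{latticial}. The projection residual does so if and only if $K$ is an orthant (Theorem~\ref{clarke}).
\end{enumerate}
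Statement (B) follows from our main result, Theorem~\ref{main}. It lists all sets, smooth or not, that lie within bounded distance of the complementarity set and can replace it without destroying unique solvability. Statement (C) shows that the nonconvex coderivative criterion of \cite{H26} cannot be replaced by Clarke's condition for $P_K$ on any isotone projection cone other than an orthant.

The difficulty is that, for a general cone, the only obvious stable matrices are the positive definite ones, and these carry no information about the cone. We construct a further family (Theorem~\ref{interp}), which is large enough to force every admissible approximation to reverse the orders induced by $K$ and its dual. A study of the fibers of such a relation shows that, on an indecomposable cone, it is either the complementarity set or the graph of an order-reversing bijection. In the second case, a theorem of Walsh \cite{W20} shows that the cone is symmetric. In spirit, the argument is related to the theorem of Isac and N\'emeth \cite{IN90} that an isotone projection forces a cone to be latticial.

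Section 2 collects definitions and known tools. Section 3 constructs stable matrices and proves the classification of approximations. Section 4 treats smoothings, barriers and generalized Jacobians. Section 5 contains concluding comments.

\section{Preliminaries}

Throughout, $K\subset\R^n$ is a \emph{proper} cone, that is, a closed convex pointed cone with nonempty interior. Its dual cone is $K^*=-K^\circ$, and its \emph{complementarity set} is
\[
\Gamma_K:=\{(x,y)\in K\times K^*\mid \la x,y\ra=0\}.
\]
For vectors in the first component, $x\preceq x'$ means $x'-x\in K$, and $x\prec x'$ means $x'-x\in\inte K$. For vectors in the second component, the same symbols refer to $K^*$. Closed and open order intervals are written $[x,x']$ and $\oi{x}{x'}$; they are bounded. A matrix $M$, not necessarily symmetric, is \emph{positive definite} if $\la d,Md\ra>0$ for all $d\ne0$.

\begin{Definition}[see \cite{FK94,IN90}]
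The cone $K$ is \emph{latticial} if it is generated by a basis of $\R^n$, and an \emph{orthant} if it is generated by an orthogonal basis. It is \emph{self-dual} if $K=K^*$. It is \emph{symmetric} if it is linearly isomorphic to the cone of squares of a Euclidean Jordan algebra. It is \emph{indecomposable} if it is not the sum of two nonzero convex cones whose spans meet only at the origin.
\end{Definition}

Every proper cone is linearly isomorphic to a product of indecomposable ones, and it is symmetric if and only if all these factors are. The dual of an indecomposable cone is indecomposable. Since $K$ is generated by its extreme rays, grouping these rays by eigenvalue gives the following fact:
\begin{equation}\label{scalar}
\begin{array}{c}
\text{if $K$ is indecomposable and every extreme ray of $K$ is spanned}\\
\text{by an eigenvector of a matrix $S$, then $S$ is a multiple of $I$.}
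\end{array}
\end{equation}
A self-dual latticial cone is an orthant. Indeed, the Gram matrix of its generators and the inverse of that matrix are both entrywise nonnegative, which forces them to be diagonal.

For a symmetric cone with Jordan determinant $\det$, and for $\mu>0$, put
\[
\Gamma_K^\mu:=\{(x,\mu\nabla\log\det x)\mid x\in\inte K\}.
\]
We speak of \emph{Jordan coordinates} when $K$ is the cone of squares and the inner product is the trace form. In these coordinates $\Gamma^\mu_K=\{(x,\mu x^{-1})\mid x\in\inte K\}$.

For $\Sigma\subset\R^n\times\R^n$, $M\in\R^{n\times n}$ and $q\in\R^n$, consider the system
\begin{equation}\label{sys}
y=Mx+q,\qquad (x,y)\in\Sigma .
\end{equation}
When $\Sigma=\Gamma_K$, this is the linear complementarity problem over $K$.

\begin{Definition}
The matrix $M$ is \emph{stable} for $K$, written $M\in\cP(K)$, if \eqref{sys} with $\Sigma=\Gamma_K$ has exactly one solution for every $q$ and this solution is a Lipschitz function of $q$. A pair $(\xi,\eta)$ is \emph{attainable} if $\xi\neq0$ and $\eta=M\xi$ for some $M\in\cP(K)$.
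\end{Definition}

By positive homogeneity, stability is the same as strong regularity of the solution $x=0$ at $q=0$. For $C^2$-cone reducible $K$, it is therefore the Aubin property at the origin \cite{DR96,MS25}. The class $\cP(\R^n_+)$ consists of the P-matrices \cite{CPS92}.

For a mapping $p:\R^n\to\R^n$, define
\[
\Sigma_p:=\{(p(z),p(z)-z)\mid z\in\R^n\},\qquad G_{M,p}(z):=Mp(z)+z-p(z).
\]
The solutions of \eqref{sys} in $\Sigma_p$ correspond to the solutions of $G_{M,p}(z)=-q$. By Moreau's decomposition, $\Gamma_K=\Sigma_{P_K}$.

\begin{Lemma}\label{crit}
Let $p$ be continuous, and suppose that for some $\kappa>0$,
\begin{equation}\label{secant}
\|\xi\|\le\kappa\|\eta-M\xi\|\qquad\text{for all }(\xi,\eta)\in\Sigma_p-\Sigma_p .
\end{equation}
Then $G_{M,p}$ is a bijection of $\R^n$ with Lipschitz inverse. In particular, $M\in\cP(K)$ if and only if \eqref{secant} holds on $\Gamma_K-\Gamma_K$ for some $\kappa$, and no pair in $\Gamma_K-\Gamma_K$ is attainable.
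\end{Lemma}

\begin{proof}
The difference of the points with parameters $z,z'$ satisfies $\xi-\eta=z-z'$ and $M\xi-\eta=G_{M,p}(z)-G_{M,p}(z')$. Hence
\[
\|z-z'\|\le(1+\kappa\|I-M\|)\,\|G_{M,p}(z)-G_{M,p}(z')\|.
\]
So $G_{M,p}$ is injective with closed range. The range is open by invariance of domain. The remaining assertions follow from the definitions.
\end{proof}

\begin{Lemma}\label{elem}
\begin{enumerate}[{\rm(i)}]
\item Positive definite matrices are stable, and every pair with $\la\xi,\eta\ra>0$ is attainable.
\item If $M\in\cP(K)$, then $M$ is invertible and $M^{-1}\in\cP(K^*)$.
\item For invertible $L$, the mapping $(x,y)\mapsto(Lx,L^{-T}y)$ takes $\Gamma_K$ onto $\Gamma_{LK}$, and $\cP(LK)=L^{-T}\cP(K)L^{-1}$.
\item If $K=K_1\times\dots\times K_r$, then a block triangular matrix with diagonal blocks in $\cP(K_i)$ belongs to $\cP(K)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
On $\Gamma_K-\Gamma_K$ we have $\la\xi,\eta\ra\le0$, so \eqref{secant} holds for positive definite $M$. If $\la\xi,\eta\ra>0$, the positive definite matrix $I-\xi\xi^T/\|\xi\|^2+\eta\eta^T/\la\xi,\eta\ra$ maps $\xi$ to $\eta$. This proves (i). Since $(\xi,0)\in\Gamma_K-\Gamma_K$ for all $\xi$, stable matrices are invertible, and (ii) follows by solving \eqref{sys} for $x$. Assertion (iii) is a change of variables. For (iv), solve the blocks one after another.
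\end{proof}

We next recall the published results that will be used.

\begin{Lemma}[see {\cite[Chapter 12]{RW98}}]\label{mono}
Suppose that $\la\xi,\eta\ra\le0$ for all $(\xi,\eta)\in\Sigma_p-\Sigma_p$. Put
\[
\psi(x):=\{y\mid(x,y)\in\Sigma_p\},\qquad \varphi(y):=\{x\mid(x,y)\in\Sigma_p\}.
\]
Then $-\psi$ and $-\varphi$ are maximal monotone, and $p$ is monotone and nonexpansive. Each of $\psi,\varphi$ has closed graph and convex values. The closure of its domain is convex, and the mapping is nonempty-valued and locally bounded on the interior of that closure.
\end{Lemma}

\begin{Lemma}\label{walsh}
Let $\theta$ be a bijection of $\inte K$ onto itself.
\begin{enumerate}[{\rm(i)}]
\item {\rm(Walsh \cite{W20}, building on \cite{W18})} If $x\preceq x'\Leftrightarrow\theta(x')\preceq\theta(x)$, then $K$ is symmetric. If, in addition, $K$ has no one-dimensional factor, then $\theta$ is positively homogeneous of degree $-1$.
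\item {\rm(Noll and Sch\"affer, see \cite{S78})} If $x\preceq x'\Leftrightarrow\theta(x)\preceq\theta(x')$ and $\theta$ is positively homogeneous of degree one, then $\theta$ is linear.
\end{enumerate}
\end{Lemma}

Finally, the \emph{Clarke Jacobian} of a locally Lipschitz mapping $\Phi$ at $w$ is
\[
\partial\Phi(w):=\bigcap_{\delta>0}\cl\operatorname{conv}\{\nabla\Phi(w')\mid \|w'-w\|\le\delta,\ \nabla\Phi(w')\text{ exists}\}.
\]
It is compact, convex and upper semicontinuous in $w$. Moreover, $\Phi(w)-\Phi(w')=J(w-w')$ for some convex combination $J$ of elements of $\partial\Phi$ at points of the segment joining $w$ and $w'$; see \cite[Propositions 2.6.2 and 2.6.5]{C83}.

\section{Stable Matrices and Rigidity of the Metric Projection onto Proper Cones in $\R^n$}

Our first result provides stable matrices with a prescribed value at a given vector. For the orthant, its ``only if'' parts go back to Gale and Nikaid\^o \cite{GN65}. What we need is the converse, for every cone.

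\begin{Theorem}\label{interp}
Let $K\subset\R^n$ be a proper cone.
\begin{enumerate}[{\rm(i)}]
\item If $\eta\in\inte K^*$, then $(\xi,\eta)$ is attainable if and only if $\xi\notin-K$.
\item If $\xi\in\inte K$, then $(\xi,\eta)$ is attainable if and only if $\eta\notin-K^*$.
\end{enumerate}
\end{Theorem}

\begin{proof}
By Lemma~\ref{elem}(ii), it suffices to prove (i). If $\xi\in-K$, then $(\xi,\eta)=(0,\eta)-(-\xi,0)$ belongs to $\Gamma_K-\Gamma_K$ and is not attainable.

Let $\xi\notin-K$. Put $a:=\eta$, and choose $b\in\inte K^*$ with $\la b,\xi\ra=1$. The base $Q:=\{u\in K\mid\la a,u\ra=1\}$ is compact. For $\ve>0$, define
\[
t:=\max_{u\in Q}\frac{\|u\|^2}{2\la b,u\ra},\qquad N:=(I-t\,ba^T)(I-\xi b^T),\qquad M:=ab^T+\ve N .
\]
Then $N\xi=0$ and $M\xi=\eta$. We show that $M$ is stable for small $\ve$. Below, $C$ denotes constants independent of $\ve$.

For $u\in Q$ and $d\perp b$ we have $Nd=d-t\la a,d\ra b$, so
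\[
\big\la d-\la a,d\ra u,\,Nd\big\ra=\|d\|^2-\la a,d\ra\la u,d\ra+t\la b,u\ra\la a,d\ra^2\ge\tfrac12\|d\|^2 .
\]
The quadratic forms on the left are bounded uniformly in $u\in Q$. Splitting off the component of $d$ along $b$ therefore gives
\begin{equation}\label{coer}
\big\la d-\la a,d\ra u,\,Nd\big\ra\ge\tfrac14\|d\|^2-C\la b,d\ra^2\qquad\text{for all }d\in\R^n,\ u\in Q.
\end{equation}

Take $(x_1,y_1),(x_2,y_2)\in\Gamma_K$ with $d:=x_1-x_2\ne0$, and put $r:=y_1-y_2-Md$. Thus
\begin{equation}\label{dy}
y_1-y_2=\la b,d\ra a+\ve Nd+r .
\end{equation}
If $x_1\ne0$, then $u_1:=x_1/\la a,x_1\ra\in Q$ satisfies $\la u_1,y_1-y_2\ra\le0$, and \eqref{dy} gives $\la b,d\ra\le C(\ve\|d\|+\|r\|)$. If $x_1=0$, then $\la b,d\ra\le0$. Exchanging the two points, we obtain
\begin{equation}\label{bd}
|\la b,d\ra|\le C(\ve\|d\|+\|r\|).
\end{equation}
We may assume that $x_1\neq0$. The vector
\[
\tilde d:=d-\la a,d\ra u_1=\la a,x_2\ra u_1-x_2
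\]
is orthogonal to $a$, and
\[
\la\tilde d,y_1-y_2\ra=-\la a,x_2\ra\la u_1,y_2\ra-\la x_2,y_1\ra\le0 .
\]
By \eqref{dy}, it follows that $\ve\la\tilde d,Nd\ra\le C\|d\|\|r\|$. Together with \eqref{coer} and \eqref{bd}, this yields
\[
\tfrac14\|d\|^2\le C\ve^2\|d\|^2+C\|r\|^2+C\ve^{-1}\|d\|\|r\| .
\]
Fix $\ve$ with $C\ve^2\le1/8$. Then $\|d\|\le\kappa\|r\|$ with $\kappa$ independent of the two points, and Lemma~\ref{crit} applies.
\end{proof}

This already settles the question of regularization.

\begin{Corollary}\label{selfdual}
\begin{enumerate}[{\rm(i)}]
\item If $H$ is invertible and $M+H$ is nonsingular for all $M\in\cP(K)$, then $HK=K^*$.
\item The matrices $M+tI$ are nonsingular for all $M\in\cP(K)$ and $t>0$ if and only if $K$ is self-dual.
\item These matrices are all stable if and only if $K$ is an orthant.
\end{enumerate}
\end{Corollary}

\begin{proof}
(i) No pair $(\xi,-H\xi)$ is attainable. Theorem~\ref{interp} gives $H(\inte K)\subset K^*$ and $H^{-1}(\inte K^*)\subset K$.

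(ii) Necessity follows from (i). If $K=K^*$, write $\xi=x-y$ with $(x,y)\in\Gamma_K$. Then $(\xi,-t\xi)=(x,ty)-(y,tx)$ belongs to $\Gamma_K-\Gamma_K$ and is not attainable. For symmetric cones this direction is known; see \cite{GST04}.

(iii) Adding $tI$ to a P-matrix gives a P-matrix. Conversely, suppose that $M+I$ is stable whenever $M$ is. Then $K=K^*$ by (i) and Lemma~\ref{elem}(ii). Let $z\prec z'$ and $\xi:=P_K(z)-P_K(z')$. If $\xi\notin-K$, there is a stable $M$ with $M\xi=z'-z$. But then $M+I$ attains the pair $(\xi,\xi+z'-z)\in\Gamma_K-\Gamma_K$, which is impossible. Hence $K$ is an isotone projection cone. It is latticial by \cite{IN90}, and so it is an orthant.
\end{proof}

We now turn to approximations of the complementarity set.

\begin{Definition}
A set $\Sigma\subset\R^n\times\R^n$ is a \emph{faithful approximation} of $\Gamma_K$ if $\sup_{\sigma\in\Sigma}\operatorname{dist}(\sigma,\Gamma_K)<\infty$ and \eqref{sys} has exactly one solution for every $M\in\cP(K)$ and $q\in\R^n$.
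\end{Definition}

Faithfulness is preserved by translations and by the changes of variables in Lemma~\ref{elem}(iii). It is also preserved when $(x,K)$ and $(y,K^*)$ are interchanged. The choice $M=I$ shows that a faithful $\Sigma$ equals $\Sigma_p$ for a unique $p$. Since $P_K$ is nonexpansive, the distance condition says that $p-P_K$ is bounded.

By uniqueness, no difference of two points $(x,y),(x',y')\in\Sigma$ is attainable. Hence Lemma~\ref{elem}(i) and Theorem~\ref{interp} give
\begin{gather}
\la x-x',y-y'\ra\le0,\label{anti}\\
x\prec x'\ \Longrightarrow\ y'\preceq y,\qquad\qquad y\prec y'\ \Longrightarrow\ x'\preceq x.\label{rev}
\end{gather}
In particular, Lemma~\ref{mono} applies. We keep its notation $\psi,\varphi$ and write $X,Y$ for the domains of $\psi,\varphi$.

\begin{Lemma}\label{normal}
Let $\Sigma$ be a faithful approximation of $\Gamma_K$. After a translation of $\Sigma$,
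\begin{equation}\label{dom}
\inte K\subset X\subset K,\qquad \inte K^*\subset Y\subset K^* .
\end{equation}
Moreover, $Y+K^*\subset Y$, every fiber $\varphi(y)$ with $y\in Y$ has a least element $m(y)$, and $m(y')\preceq m(y)$ whenever $y\preceq y'$.
\end{Lemma}

\begin{proof}
Since $p-P_K$ is bounded, the convex sets $\cl X$ and $\cl Y$ are at finite Hausdorff distance from $K$ and $K^*$, respectively. So these are their recession cones. Fix $e^*\in\inte K^*$ and $y_0\in Y$. Then $y_0+ke^*\in Y$ for all $k\in\mathbb N$, and we choose $x_k\in\varphi(y_0+ke^*)$.

By \eqref{rev}, the sequence $(x_k)$ is decreasing. As $\la e^*,\cdot\ra$ is bounded below on $X$, the sequence converges to some $a\in\cl X$. For every $(x,y)\in\Sigma$ we have $y\prec y_0+ke^*$ for large $k$, so $a\preceq x$. Thus $\cl X=a+K$. In the same way, $\cl Y$ is a translate of $K^*$. Now \eqref{dom} follows from Lemma~\ref{mono}.

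Next, let $y\in Y$ and $y\preceq y'$, and choose $x_k\in\varphi(y'+e^*/k)$. By \eqref{rev}, we have $0\preceq x_k\preceq x$ for all $x\in\varphi(y)\cup\varphi(y')$. A cluster point of $(x_k)$ belongs to $\varphi(y')$ and is a lower bound of $\varphi(y)\cup\varphi(y')$. This proves the remaining assertions.
\end{proof}

In the next two lemmas, $K$ is indecomposable, $n\ge2$, and $\Sigma$ is a faithful approximation satisfying \eqref{dom}. The first lemma shows that if the order is not reversed strictly, then some fiber has interior points.

\begin{Lemma}\label{flat}
Let $(x,y),(x',y')\in\Sigma$ with $x\prec x'$ and $y-y'\notin\inte K^*$. Then some fiber $\varphi(y_0)$ contains a nonempty open subset of $\oi{x}{x'}$.
\end{Lemma}

\begin{proof}
Consider all pairs $(x_1,y_1),(x_2,y_2)\in\Sigma$ with $x\preceq x_1\prec x_2\preceq x'$. Choose one for which the smallest face $F$ of $K^*$ containing $y_1-y_2$ has least dimension, and rename it $(x,y),(x',y')$. Then $F\ne K^*$, so $F^\perp\neq\{0\}$. Put $U:=\oi{x}{x'}$ and $\Pi:=y+\spn F$. By \eqref{rev} and the minimality of $F$, we have $\psi(U)\subset[y',y]\subset\Pi$ and
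\begin{equation}\label{strict}
\psi(u')-\psi(u)\subset\ri F\qquad\text{whenever }u,u'\in U,\ u'\prec u .
\end{equation}
It suffices to prove that $F=\{0\}$, for then $U\subset\varphi(y)$.

\medskip\noindent{\bf Step 1.} \emph{Let $(x_1,y_1),(x_2,y_2)\in\Sigma$ with $x_1\prec x_2$ and $y_1,y_2\in\Pi$. If $u,w\in\oi{x_1}{x_2}$ and $u-w\in F^\perp$, then $\psi(u)=\psi(w)$.}

We have $y_1-y_2\in K^*\cap\spn F=F$. Hence the values of $\psi$ on $\oi{x_1}{x_2}$ lie in $[y_2,y_1]\subset\Pi$. Let $\eta\in\psi(u)$ and $h\in\R^n$, and for small $t>0$ choose $\eta_t\in\psi(w+th)$. By \eqref{anti},
\[
0\ge\la w+th-u,\eta_t-\eta\ra=t\la h,\eta_t-\eta\ra .
\]
A cluster point $\eta_0\in\psi(w)$ of $\eta_t$ as $t\downarrow0$ satisfies $\la h,\eta_0\ra\le\la h,\eta\ra$. Since $h$ is arbitrary and $\psi(w)$ is closed and convex, $\eta\in\psi(w)$. The reverse inclusion follows by symmetry.

\medskip\noindent{\bf Step 2.} \emph{If $u\in U$ and $\eta\in\psi(u)$, then $u-m(\eta)\in F^\perp$.}

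Take $u'\in U$ with $u'\prec u$, and let $\eta'\in\psi(u')$ and $g\in F$. By \eqref{strict}, $\eta'':=\eta'-tg\succeq\eta$ for small $t>0$. Lemma~\ref{normal} gives $\eta''\in Y$ and $m(\eta'')\preceq m(\eta)\preceq u$. Applying \eqref{anti} to $(u',\eta')$ and $(m(\eta''),\eta'')$, we get
\[
\la g,u'\ra\le\la g,m(\eta'')\ra\le\la g,m(\eta)\ra\le\la g,u\ra .
\]
Letting $u'\to u$ proves the claim.

\medskip\noindent{\bf Step 3.} For $u\in U$, let $\eta(u)$ be the element of least norm in $\psi(u)$, and put $c(u):=m(\eta(u))$. By Steps 1 and 2, the mapping $c$ is constant in the directions of $F^\perp$, and $u-c(u)\in F^\perp$. We claim that
\begin{equation}\label{band}
0\preceq c(u)-c(u')\preceq u-u'\qquad\text{whenever }u,u'\in U,\ u'\prec u .
\end{equation}
The first inequality follows from \eqref{rev} and Lemma~\ref{normal}. For the second, put $w:=c(u')+u-u'$. Then $c(u')\prec w\preceq u\prec x'$ and $u-w=u'-c(u')\in F^\perp$. Step 1, applied with the endpoints $(c(u'),\eta(u'))$ and $(x',y')$, gives $\eta(u)\in\psi(w)$. Hence $c(u)\preceq w$, which proves \eqref{band}.

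Fix $e\in\inte K$. Two points of $U$ at a small distance $\rho$ from each other lie in an open order interval whose endpoints differ by $O(\rho)e$. So \eqref{band} implies that $c$ is locally Lipschitz. Let $S$ be its derivative at a point of differentiability. By \eqref{band}, $0\preceq Sh\preceq h$ for all $h\in K$. Every extreme ray of $K$ is thus spanned by an eigenvector of $S$, and $S$ is scalar by \eqref{scalar}. Since $S$ vanishes on $F^\perp\ne\{0\}$, we get $S=0$. The range of $I-S$ lies in $F^\perp$, so $F=\{0\}$.
\end{proof}

\begin{Lemma}\label{fat}
If the fiber $D:=\varphi(y_0)$ has nonempty interior, then $y_0=0$.
\end{Lemma}

\begin{proof}
Put $a:=m(y_0)$. For $u\in\inte D$ we have $a\prec u$, and $\oi{a}{u}\subset D$ by \eqref{rev}. Thus the closed convex set $(a+K)\cap\cl(D-K)$ contains $D$ and has its interior in $D$. Therefore
\begin{equation}\label{her}
D=(a+K)\cap\cl(D-K).
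\end{equation}
Consider the open convex cone $T:=\inte K^*+\R y_0$.

\medskip\noindent{\bf Step 1: minimizers of linear functions on $D$.}
Let $\eta\in T$. For small $t>0$ we have $y_0+t\eta\in\inte K^*$, and we choose $x_t\in\varphi(y_0+t\eta)$. By \eqref{anti},
\begin{equation}\label{xt}
\la\eta,x_t\ra\le\la\eta,u\ra\qquad\text{for all }u\in D .
\end{equation}
We claim that $x_t$ stays bounded as $t\downarrow0$. Otherwise, along a sequence, $\|x_t\|\to\infty$ and $x_t/\|x_t\|\to r\in K\setminus\{0\}$. Then \eqref{anti} gives $\la r,y_0-y\ra\le0$ for all $y\in Y$. Letting $y\to0$ shows that $r\perp y_0$. Hence $\la\eta,r\ra>0$, contrary to \eqref{xt}.

Every cluster point of $x_t$ therefore minimizes $\la\eta,\cdot\ra$ on $D$. The minimum value is a finite concave function of $\eta\in T$, so it is differentiable almost everywhere. Hence the set $T_0$ of those $\eta\in T$ with a unique minimizer $v(\eta)$ is dense in $T$. Passing to the limit in \eqref{rev}, we obtain
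\begin{equation}\label{vrev}
v(\eta')\preceq v(\eta)\qquad\text{whenever }\eta,\eta'\in T_0,\ \eta\prec\eta'.
\end{equation}

\medskip\noindent{\bf Step 2: existence of vertices.}
Let $O\subset T$ be open and nonempty. Choose $\eta_0\prec\dots\prec\eta_{n+1}$ in $O\cap T_0$. The points $v_i:=v(\eta_i)$ are extreme points of $D$, and they decrease. The smallest faces of $K$ containing $v_i-a$ form a decreasing chain of $n+2$ faces, so two consecutive ones coincide, say those with indices $i$ and $i+1$. By \eqref{her}, we then have $v_{i+1}-\ve(v_i-v_{i+1})\in D$ for small $\ve>0$. Since $v_{i+1}$ is extreme, $v_i=v_{i+1}=:v$.

By \eqref{vrev}, the closed convex cone
\[
W:=\{\eta\mid\la\eta,u-v\ra\ge0\text{ for all }u\in D\}
\]
contains $\oi{\eta_i}{\eta_{i+1}}\cap T_0$. So $W$ has nonempty interior. It meets $O$ at $\eta_i$, and it is pointed because $\inte D\ne\emptyset$.

\medskip\noindent{\bf Step 3: $W=K^*$ or $W=-K^*$.}
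Maximal monotonicity and $Y\subset K^*$ give $D+(K\cap y_0^\perp)\subset D$. Hence $W\subset(K\cap y_0^\perp)^*=\cl T$. It follows that $\inte W\subset T_0$, with $v(\cdot)=v$ on $\inte W$. Since $T+K^*\subset T$, the density of $T_0$ and \eqref{vrev} show that $W$ contains every open order interval with endpoints in $\inte W$. By approximation,
\begin{equation}\label{oc}
[\eta,\eta']\subset W\qquad\text{whenever }\eta,\eta'\in W,\ \eta\prec\eta'.
\end{equation}

The two sets in \eqref{her} have a common interior point. The sum rule for normal cones gives $W=E_2-E_1$, where $E_2:=K^*\cap(v-a)^\perp$ and $E_1\subset K^*$ is the normal cone to $\cl(D-K)$ at $v$. Choose $g_j\in\ri E_j$. The cones $E_1,E_2$ together span $\R^n$, so $g_1+g_2\in\inte K^*$. By \eqref{oc}, $[-g_1,g_2]\subset W$.

If $w\in\spn E_1\cap\spn E_2$, then $\pm\ve w\in[-g_1,g_2]$ for small $\ve>0$, and so $w=0$. Thus $\R^n=\spn E_1\oplus\spn E_2$. Let $y\in[0,g_1+g_2]$ have components $y_1,y_2$ in this decomposition. Both $y-g_1$ and $g_2-y$ lie in $[-g_1,g_2]\subset E_2-E_1$. The first inclusion gives $y_2\in E_2$, and the second gives $y_1\in E_1$. Hence $K^*=E_1\oplus E_2$. As $K^*$ is indecomposable, one summand is zero, and $W=\pm K^*$.

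\medskip
Since $O$ was arbitrary, $T\subset K^*\cup(-K^*)$. This union is not all of $\R^n$, because $n\ge2$. So the open cone $T$ does not contain the origin. Being connected, it lies in $K^*$. As $K^*$ contains no line, $y_0=0$.
\end{proof}

We can now prove the main result. By Lemma~\ref{elem}(iii), there is no loss of generality in writing $K$ as a Cartesian product of indecomposable cones.

\begin{Theorem}\label{main}
Let $K=K_1\times\dots\times K_r$, where the $K_i\subset\R^{n_i}$ are indecomposable proper cones. A set $\Sigma$ is a faithful approximation of $\Gamma_K$ if and only if $\Sigma=\Sigma_1\times\dots\times\Sigma_r$, where each $\Sigma_i\subset\R^{n_i}\times\R^{n_i}$ is of one of the following types:
\begin{enumerate}[{\rm(i)}]
\item $\Sigma_i$ is a translate of $\Gamma_{K_i}$;
\item $K_i$ is symmetric, and $\Sigma_i$ is a translate of $\Gamma_{K_i}^{\mu_i}$ for some $\mu_i>0$;
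\item $n_i=1$, and $\Sigma_i=\Sigma_{p_i}$ for a nondecreasing nonexpansive function $p_i$ such that $p_i-P_{K_i}$ is bounded.
\end{enumerate}
In this case $\Sigma-\Sigma\subset\Gamma_K-\Gamma_K$. Hence, for stable $M$, the solution $x$ of \eqref{sys} is Lipschitz in $q$ with the constant of the original problem.
\end{Theorem}

\begin{proof}
{\bf Sufficiency.} By Lemma~\ref{crit}, it is enough to check two properties of each factor: it has the form $\Sigma_p$ with $p$ continuous and $p-P_{K_i}$ bounded, and its differences lie in $\Gamma_{K_i}-\Gamma_{K_i}$. This is clear for type (i). For type (iii), note that $\Gamma_{K_i}-\Gamma_{K_i}=\{(\xi,\eta)\mid\xi\eta\le0\}$.

For type (ii), drop the index $i$ and use Jordan coordinates, with unit $e$. Then $\Gamma^\mu_K=\Sigma_p$ for
\begin{equation}\label{chks}
p(z)=\tfrac12\Big(z+\sqrt{z^2+4\mu e}\Big),
\end{equation}
and $p-P_K$ is bounded by the spectral theorem. Let $x,x'\in\inte K$. The quadratic representation $L$ of $(x')^{-1/2}$ is a symmetric automorphism of $K$ with $Lx'=e$ and $(Lx)^{-1}=L^{-1}x^{-1}$; see \cite{FK94}. So we may assume that $x'=e$. Then $\xi=x-e$ and $\eta=\mu(x^{-1}-e)$ share a Jordan frame, and their corresponding eigenvalues have opposite signs. Therefore
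\[
(\xi,\eta)=(\xi^+,\eta^+)-(\xi^-,\eta^-)\in\Gamma_K-\Gamma_K .
\]

\medskip\noindent{\bf Necessity: reduction to one factor.} Let $\Sigma$ be faithful, and let $\Sigma_i$ be its projection to the $i$th factor. Suppose that $(\xi,\eta)\in\Sigma-\Sigma$ satisfies $\xi_i\ne0$ and $\eta_i=M_i\xi_i$ for some $M_i\in\cP(K_i)$. Define
\[
(Mx)_i:=M_ix_i,\qquad (Mx)_j:=x_j+\frac{\la\xi_i,x_i\ra}{\|\xi_i\|^2}(\eta_j-\xi_j)\quad(j\ne i).
\]
Then $M\xi=\eta$, and $M$ is stable by Lemma~\ref{elem}(iv), a contradiction. So solutions in $\Sigma_i$ are unique. They exist, as one sees by using block diagonal matrices. Hence each $\Sigma_i$ is faithful. The mapping $(x,y)\mapsto x-y$ takes both $\Sigma$ and the larger set $\Sigma_1\times\dots\times\Sigma_r$ bijectively onto $\R^n$, so the two sets are equal.

One-dimensional factors are of type (iii) by Lemma~\ref{mono}. We may therefore assume that $K$ is indecomposable, that $n\ge2$, and that \eqref{dom} holds.

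\medskip\noindent{\bf Case 1.} \emph{There are $(x,y),(x',y')\in\Sigma$ with $x\prec x'$ and $y-y'\notin\inte K^*$.}

Lemmas~\ref{flat} and \ref{fat} give $0\in Y$. Put $a:=m(0)$ and suppose that $a\ne0$. Since $n\geq2$, there is a boundary point $g$ of $K^*$ with $\la g,a\ra>0$. Choose $w\in K\cap g^\perp$ of so large a norm that $w\not\preceq a$. Also $a\not\preceq w$, because $\la g,w-a\ra<0$. Near $w$ we can thus find $u\prec u'$ in $\inte K$ such that no point of $[u,u']$ is comparable with $a$.

Let $\eta\in\psi(u)$ and $\eta'\in\psi(u')$. If $0\prec\eta$, then \eqref{rev} would give $u\preceq a$. So $\eta\notin\inte K^*$, and hence $\eta-\eta'\notin\inte K^*$. By Lemmas~\ref{flat} and \ref{fat}, the interval $\oi{u}{u'}$ meets $\varphi(0)\subset a+K$, a contradiction.

Thus $(0,0)\in\Sigma$. Now \eqref{anti} and \eqref{dom} give $\Sigma\subset\Gamma_K$, and equality follows from maximal monotonicity. By symmetry, the same conclusion holds if there are two points of $\Sigma$ with $y\prec y'$ and $x-x'\notin\inte K$.

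\medskip\noindent{\bf Case 2.} \emph{For all $(x,y),(x',y')\in\Sigma$, we have $x\prec x'$ if and only if $y'\prec y$.}

Every $x\in X$ lies strictly below some $x'\in X$, so $Y=\inte K^*$. Likewise $X=\inte K$. Suppose that $x\preceq x'$. For $\eta\succ y$ and $u\in\varphi(\eta)$ we get $u\prec x\preceq x'$, and so $y'\prec\eta$. Letting $\eta\to y$ gives $y'\preceq y$. By symmetry,
\[
x\preceq x'\quad\Longleftrightarrow\quad y'\preceq y .
\]
In particular, $\psi$ is a bijection of $\inte K$ onto $\inte K^*$. Apply Lemma~\ref{walsh}(i) to the cone $K\times K^*$ and the mapping $(x,y)\mapsto(\varphi(y),\psi(x))$. It shows that $K$ is symmetric and that $\psi$ is homogeneous of degree $-1$.

Pass to Jordan coordinates. Inversion reverses the order on $\inte K$, so Lemma~\ref{walsh}(ii) applies to $x\mapsto\psi(x^{-1})$. Thus $\psi(x)=Lx^{-1}$ for a linear automorphism $L$ of $K$. The derivative of $\psi$ at $w^{-1}$ is $-LQ_w$, where $Q_w$ is the quadratic representation of $w$. By \eqref{anti}, $\la h,LQ_wh\ra\ge0$ for all $h$ and all $w\in\inte K$, and hence for all $w\in K$.

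For a primitive idempotent $w$ we have $Q_wh=\la w,h\ra w$. So $\la w,h\ra\la Lw,h\ra\ge0$ for all $h$, which means that $Lw\in\R_+w$. Primitive idempotents span the extreme rays of $K$. By \eqref{scalar}, $L=\mu I$ with $\mu>0$, that is, $\Sigma=\Gamma^\mu_K$.
\end{proof}

\begin{Remark}\label{local}
Let $p$ be continuous with $p-P_K$ bounded, and let $M$ be stable. The equation $G_{M,p}(z)=-q$ always has a solution, by Brouwer's theorem applied to the bounded mapping
\[
z\mapsto G_{M,P_K}^{-1}\big(-q-(M-I)(p-P_K)(z)\big).
\]
So if $\Sigma_p$ is not on the list of Theorem~\ref{main}, then some stable problem $(M,q)$ has at least two solutions in $\Sigma_p$. Making the approximation finer by scaling does not help. The mappings $p_t:=t\,p(\cdot/t)$ converge uniformly to $P_K$ as $t\downarrow0$, and the problem $(M,tq)$ has two distinct solutions in $\Sigma_{p_t}=t\Sigma_p$, both tending to the origin.
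\end{Remark}

\section{Applications to Smoothing Methods, Barrier Functions and Generalized Jacobians}

A \emph{smoothing} of $P_K$ is a $C^1$ mapping $p:\R^n\to\R^n$ such that $p-P_K$ is bounded. Smoothing Newton methods solve linear systems with the matrices
\[
\nabla G_{M,p}(z)=M\nabla p(z)+I-\nabla p(z).
\]

\begin{Theorem}\label{smooth}
Let $K\subset\R^n$ be a proper cone, and let $p$ be a smoothing of $P_K$. The matrices $\nabla G_{M,p}(z)$ are nonsingular for all $z\in\R^n$ and $M\in\cP(K)$ if and only if $\Sigma_p$ is faithful. Such a smoothing exists if and only if $K$ is symmetric.
\end{Theorem}

\begin{proof}
For stable $M$, the mapping $G_{M,p}$ is proper, being a bounded perturbation of the bi-Lipschitz mapping $G_{M,P_K}$. If its Jacobians are nonsingular, it is bijective by Hadamard's global inverse function theorem. Conversely, if $\Sigma_p$ is faithful, then $G_{M,p}$ has a Lipschitz inverse by Theorem~\ref{main} and Lemma~\ref{crit}. Its Jacobians are then nonsingular.

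Suppose that $\Sigma_p$ is faithful. It is a $C^1$ manifold, and by \eqref{anti} its tangent vectors satisfy $\la\xi,\eta\ra\le0$. A factor of type (i) would give two tangent vectors $(\xi,0)$ and $(0,\eta)$ at one point, with $\la\xi,\eta\ra>0$. Their sum would violate this inequality. So all factors are of type (ii) or (iii), and $K$ is symmetric.

If $K$ is symmetric, then $\Gamma_K^1$ is faithful. It equals $\Sigma_p$ for the proximal mapping $p$ of $-\log\det$, which is $C^1$.
\end{proof}

\begin{Remark}
Consider the second-order cone in $\R^n$ with $n\ge3$, or the cone of positive semidefinite matrices of order at least two. Up to translation of its graph, the Chen--Harker--Kanzow--Smale function \eqref{chks} is then the only smoothing with the property of Theorem~\ref{smooth}. The spectral versions of the function $\log(1+e^z)$ and of the piecewise quadratic smoothings in \cite{CM96} all fail, although they work on the orthant.
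\end{Remark}

By a \emph{barrier} for $K$ we mean a convex $C^2$ function $f$ on $\inte K$ that tends to $+\infty$ at the boundary and satisfies $f(tx)=f(x)-\nu\log t$ for all $t>0$, with some $\nu>0$.

\begin{Corollary}\label{barrier}
Let $K=K_1\times\dots\times K_r$ be as in Theorem~\ref{main}, and let $f$ be a barrier for $K$. The following statements are equivalent:
\begin{enumerate}[{\rm(i)}]
\item for all $M\in\cP(K)$, $q\in\R^n$ and $\mu>0$, the central path equation $Mx+q+\mu\nabla f(x)=0$ has at most one solution;
\item $M+\nabla^2f(x)$ is nonsingular for all $M\in\cP(K)$ and $x\in\inte K$;
\item $K$ is symmetric and $f(x)=c-\sum_i\mu_i\log\det x_i$, with $c\in\R$ and $\mu_i>0$.
\end{enumerate}
\end{Corollary}

\begin{proof}
The proximal mapping $p$ of $f$ is $C^1$, and $\Sigma_p=\{(x,-\nabla f(x))\mid x\in\inte K\}$. By convexity and logarithmic homogeneity, the points of $\Sigma_p$ satisfy $y\in K^*$ and $\la x,y\ra=\nu$. If $(\bar x,\bar y)\in\Gamma_K$ and $\bar x-\bar y=x-y$, then
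\[
\|x-\bar x\|^2=\la x-\bar x,y-\bar y\ra\le\nu .
\]
So $p$ is a smoothing of $P_K$; this is the barrier-based smoothing of \cite{CL13}. Its Jacobian is $(I+\nabla^2f(x))^{-1}$ at $x=p(z)$, and $\nabla G_{M,p}(z)=(M+\nabla^2f(x))\nabla p(z)$. Note also that $\cP(K)$ is invariant under positive scaling. By Remark~\ref{local} and Theorem~\ref{smooth}, each of (i) and (ii) is equivalent to the faithfulness of $\Sigma_p$.

Statement (iii) implies faithfulness by Theorem~\ref{main}. Conversely, let $\Sigma_p$ be faithful. Its factors are graphs over $\inte K_i$ of types (ii) or (iii) in Theorem~\ref{main}, and they are invariant under $(x,y)\mapsto(tx,y/t)$ for $t>0$. Hence the translations vanish and the one-dimensional factors are hyperbolas. This gives (iii).
\end{proof}

Up to a positive factor, the functions in (iii) are the self-scaled barriers, as classified in \cite{HG02}. On every nonsymmetric cone, such as the exponential cone or a polyhedral cone that is not latticial, every barrier thus produces a multivalued central path for some stable problem.

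We next consider nonsmooth reformulations. A \emph{complementarity function} for $K$ is a locally Lipschitz mapping $\Phi:\R^n\times\R^n\to\R^n$ with zero set $\Gamma_K$. The basic example is the projection residual
\[
\Phi_K(x,y):=x-P_K(x-y).
\]
Clarke's inverse function theorem applies to the system $y-Mx=q$, $\Phi(x,y)=0$ at the origin precisely when
\begin{equation}\label{cl}
A+BM\ \text{ is nonsingular for all }(A,B)\in\partial\Phi(0,0).
\end{equation}
So \eqref{cl} implies that $M$ is stable. We call $\Phi$ \emph{exact} if, conversely, \eqref{cl} holds for every $M\in\cP(K)$. Exactness is necessary for Clarke's condition to characterize strong regularity of complementarity problems over $K$.

\begin{Theorem}\label{clarke}
Let $K\subset\R^n$ be a proper cone.
\begin{enumerate}[{\rm(i)}]
\item An exact complementarity function for $K$ exists if and only if $K$ is latticial.
\item The projection residual $\Phi_K$ is exact if and only if $K$ is an orthant.
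\end{enumerate}
\end{Theorem}

\begin{proof}
Sufficiency is classical; see \cite{IK14}. For $K=\R^n_+$ we have $\Phi_K=\min(x,y)$. A vector in the kernel of an element of $\partial\Phi_K(0,0)$ satisfies $\xi_i\eta_i\le0$ for all $i$, so it lies in $\Gamma_K-\Gamma_K$ and is not attainable. Lemma~\ref{elem}(iii) transfers this function to every latticial cone, and to the projection residual of every orthant.

For necessity, let $\Phi$ be exact, and put $\mathcal J:=\partial\Phi(0,0)$.

\medskip\noindent{\bf Step 1.} \emph{The set $\mathcal J$ contains elements of the forms $(A_0,0)$ and $(0,B_0)$.}

Let $\chi\ge0$ be a smooth function with integral one and compact support in $\{y\in\inte K^*\mid\|y\|<\delta\}$. For almost every $x$, the Jacobian $\nabla\Phi(x,y)$ exists for almost every $y$. For such $x$, the second block of $\int\nabla\Phi(x,y)\chi(y)\,dy$ equals $-\int\Phi(x,y)\nabla\chi(y)^T\,dy$. This block tends to zero as $x\to0$, because $\Phi(0,\cdot)$ vanishes on $K^*$. Taking cluster points, first as $x\to0$ and then as $\delta\downarrow0$, we obtain $(A_0,0)\in\mathcal J$. The second element is found in the same way.

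By \eqref{cl} with $M=I$, both $A_0$ and $B_0$ are invertible. Replacing $\Phi$ by $A_0^{-1}\Phi$, we assume that $A_0=I$.

\medskip\noindent{\bf Step 2.} \emph{We have $B_0K^*=K$. For $(A,B)\in\mathcal J$, each extreme ray of $K$ is spanned by a common eigenvector of $A$ and $D:=BB_0^{-1}$, with nonnegative eigenvalues.}

Suppose that $(A',B')$ is a positive multiple of an element of $\mathcal J$ and that both blocks are invertible. Corollary~\ref{selfdual}(i), with $H=(B')^{-1}A'$, gives $A'K=B'K^*$. Since $\mathcal J$ is convex, this applies to $(I,B_0)$, so $B_0K^*=K$. It also applies to $(A+sI,B+tB_0)$, and yields
\[
(A+sI)K=(D+tI)K
\]
for all $s,t>0$ outside a finite set of values. The common cone is therefore independent of $s$ and $t$. Letting $s\to\infty$ in $(I+A/s)K$ shows that it equals $K$.

Let $b$ span an extreme ray of $K$, and let $s<s'$ be two admissible values. The automorphism $A+s'I$ maps $b$ to a vector spanning an extreme ray. This vector is the sum of $(A+sI)b\in K$ and $(s'-s)b\in K$. Hence $Ab=\alpha b$ with $\alpha>-s$. As $s$ can be arbitrarily small, $\alpha\ge0$. The argument for $D$ is the same.

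\medskip\noindent{\bf Step 3.} Choose a basis $b_1,\dots,b_n$ of $\R^n$ consisting of generators of extreme rays of $K$. Let $x=\sum_ix_ib_i\in K$, and put $y:=B_0^{-1}\sum_ib_i\in K^*$. Then $\Phi(\tau x,0)=\Phi(0,\tau y)=0$ for all $\tau>0$. Applying the mean value theorem and letting $\tau\downarrow0$, we find $(A,B)\in\mathcal J$ with $Ax=By$.

By Step 2, $Ab_i=\alpha_ib_i$ and $Db_i=\delta_ib_i$ with $\alpha_i,\delta_i\ge0$. Moreover $\alpha_i+\delta_i>0$, since $A+DB_0$ is nonsingular. The equation $Ax=By$ reads $\alpha_ix_i=\delta_i$. It forces $\alpha_i>0$ and $x_i\ge0$. Thus $K=\operatorname{cone}\{b_1,\dots,b_n\}$, which proves (i).

For $\Phi=\Phi_K$ we may take $A_0=B_0=I$, because $P_K=0$ on $K^\circ$ and $P_K=I$ on $K$. Step 2 then gives $K=K^*$. So the latticial cone $K$ is an orthant.
\end{proof}

In particular, neither the projection residual, nor the Fischer--Burmeister function, nor any other locally Lipschitz reformulation is exact on a nonpolyhedral symmetric cone. This does not conflict with \cite{BPC11,S06}, which concern KKT systems at local minimizers. Theorem~\ref{clarke} also settles the case of the projection residual for polyhedral variational inequalities.

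\begin{Corollary}
Let $C\subset\R^n$ be a polyhedron with nonempty interior and at least one vertex. The following statements are equivalent:
\begin{enumerate}[{\rm(i)}]
\item for every $C^1$ mapping $F$ and every strongly regular solution $\bar x$ of $0\in F(x)+N_C(x)$, the matrices $I-V+V\nabla F(\bar x)$ with $V\in\partial P_C(\bar x-F(\bar x))$ are all nonsingular;
\item $C$ is a product of intervals in some orthonormal coordinates.
\end{enumerate}
\end{Corollary}

\begin{proof}
Assume (i), and apply it at a vertex $\bar x$ with $F(x)=M(x-\bar x)$. By Theorem~\ref{clarke}(ii), the tangent cone at $\bar x$ is an orthant. So each vertex lies on exactly $n$ facets, and their unit normals form an orthonormal basis. Adjacent vertices share $n-1$ facets, so their bases agree up to signs. The vertex graph is connected and every facet contains a vertex. Hence (ii) holds.

Assume (ii), and put $\bar z:=\bar x-F(\bar x)$ and $M:=\nabla F(\bar x)$. The mapping $P_C$ acts coordinatewise and is piecewise affine. Hence, for $V\in\partial P_C(\bar z)$ and $d\in\R^n$, there is $h$ such that
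\[
P_C(\bar z+th+td)-P_C(\bar z+th)=tVd\qquad\text{for small }t>0 .
\]
Strong regularity makes $G_{M,P_C}$ injective near $\bar z$. Thus $I+(M-I)V$ is nonsingular, and it has the same determinant as $I+V(M-I)$.
\end{proof}

We close with an illustration on the planar isotone projection cone considered in \cite{H26}.

\begin{Example}
Let $K=\{x\in\R^2\mid x_1\ge x_2\ge0\}=L\R^2_+$, and take
\[
L=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad M=\begin{pmatrix}1&4\\-1&-3\end{pmatrix},\qquad\text{so that}\qquad L^TML=\begin{pmatrix}1&5\\0&1\end{pmatrix}.
\]
The last matrix is a P-matrix. Hence $M$ is stable, and the coderivative criterion of \cite{H26} is satisfied. However, $\frac12I\in\partial P_K(0)$ and $M+I$ is singular. So Clarke's condition fails for the projection residual, and regularization by $I$ destroys stability. On the other hand, the complementarity function $\min(L^{-1}x,L^Ty)$ is exact. The barrier $-\log(x_1-x_2)-\log x_2$ gives a single-valued central path for every stable problem.
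\end{Example}

\section{Conclusions}

Coderivative criteria decide the stability of a conic complementarity problem, but stability does not by itself make Newton-type reformulations well posed. We have identified the cones for which it does. They are the self-dual cones for nonsingularity under regularization, the symmetric cones for smoothing and barrier methods, and the latticial cones for Clarke Jacobians. On an indecomposable cone other than a half-line, the central path of a symmetric cone is, up to translation, the only nontrivial faithful approximation of the complementarity set.

Two questions remain open. Theorem~\ref{interp} describes the attainable pairs when one component is an interior point, and a description of all attainable pairs is not known to us. It would also be of interest to classify the faithful approximations of the normal cone mapping of a closed convex set that is not a cone.

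\end{document}
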